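\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xcolor,framed,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\definecolor{shadecolor}{gray}{0.9}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat{T}}
\newcommand{\E}{\mathbb{E}}

\title{On the group cost of multiagent ski rental with self-predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiagent ski-rental problem of Istrate, Bonchi\c{s} and Bogdan, $n$ agents pledge money towards a group license of price $B$, and learn only whether the pledges sufficed. Each agent may have one predictor for itself and another for the remaining agents. We ask how much the \emph{group} loses without the second predictor.

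For every fixed consistency $c>1$ and all $B\ge n^5$ we determine the optimal deterministic robustness of the total cost, up to a constant factor. With both predictors it is $\Theta(\log n)$. With self-predictors only and $B$ polynomial in $n$, it is $\Theta(n/\log n)$ for $c$ below the golden ratio, and $\Theta(n^{1/k})$ from there on, where $k=\lfloor c(c-1)\rfloor+1$. The gap narrows as $\log B$ grows, because distinguishable agents can use different days to test different hypotheses about each other. It does not narrow if all agents run the same deterministic program.
\end{abstract}

\section{Introduction}

Ski rental \cite{KMRS} is a standard first test for algorithms with predictions \cite{MV}. A skier with a forecast of the length of the season can be $(1+\lambda)$-competitive when the forecast is right (\emph{consistency}) and $(1+1/\lambda)$-competitive always (\emph{robustness}) \cite{PSK}. No deterministic algorithm does better \cite{ADJKR,WZ}. Recent work treats richer forecasts, such as distributions of unknown quality \cite{CD}.

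Istrate, Bonchi\c{s} and Bogdan \cite{IBB25,IBB24} introduced a version with several agents, who fund a group license through refundable pledges. They distinguish a \emph{self-predictor} from an \emph{others' predictor}, and study individual competitive ratios and equilibria. One of their findings is that self-predictions do not improve the worst-case ratio of an agent who faces arbitrary pledges from the others.

For the group as a whole the situation is less clear. Correct self-predictions, taken together, describe the entire input. However, each is known to one agent, and the agents interact only through the success or failure of their pledges. In this paper we study \textbf{whether pledging can aggregate self-predictions well enough to replace the others' predictor.}

We know of no earlier work on this question. Wang et al.\ \cite{Wang} optimize total cost in a different group-purchase model, which has no predictions and lets agents observe departures. Dallot et al.\ \cite{Dallot} separate global from local predictions for Byzantine agreement. There every node has a forecast for the whole system and the obstacle is disagreement, whereas here each agent has only a piece of the forecast. The logarithmic bounds in our baseline case adapt the harmonic-sum argument from cost sharing for public goods \cite{MS,DMRS}. A similar logarithmic tradeoff is known for clock auctions with advice \cite{GST}.

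\textbf{Our Contributions.} We keep the pledging rules of \cite{IBB25}, measure the total cost of all agents, and ask:
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[-] how robust can a $c$-consistent group be if each agent predicts only its own future?
\item[-] what does the group need in order to do as well as with both predictors?
\end{itemize}
\end{shaded}
Table~\ref{tab} lists the answers. Informally:
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[-] with both predictors the optimal robustness is $(1+o(1))\ln n/(c-1)$.
\item[-] \textbf{with self-predictors only it can be polynomial in $n$, and its exponent is a step function of $c$.} The steps occur where $c(c-1)$ is an integer, the first one at the golden ratio. This is our main result. It is tight for every $c>1$, including at the steps.
\item[-] \textbf{the logarithm of the price acts as a communication budget.} For $B\approx 2^{n^\alpha}$ with $0<\alpha<1$ the exponent shrinks by the factor $1-\alpha$. For exponential $B$ the others' predictor is worth only a constant factor.
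\item[-] agents running identical deterministic programs cannot use this budget. Private coins, on the other hand, remove the dependence on $n$.
\end{itemize}
\end{shaded}

\textbf{Broader Impact.} Refundable pledges are a classical way of funding public goods \cite{BL}. Our results suggest that a platform using them may gain much by publishing a forecast of total demand, even an unreliable one consisting of a single bit.

\textbf{Outline.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:both} treats agents with both predictors and Section~\ref{sec:self} agents with self-predictors only. Section~\ref{sec:sym} deals with identical programs. Sections~\ref{sec:lim} and~\ref{sec:conc} discuss limitations and open problems. \textbf{All proofs are in the Supplemental Material.}

\begin{table}[ht]
\caption{Optimal robustness at consistency $c$. Here $k=\lfloor c(c-1)\rfloor+1$, and $\ell$ (Definition~\ref{def:ell}) is bounded when $B$ is polynomial in $n$.}
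\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Predictors & Protocols & Robustness & Result\\
\midrule
self and others' & deterministic & $(1+o(1))\ln n/(c-1)$ & Thm.~\ref{thm:both}\\
self & deterministic, $k=1$ & $\Theta(\log n+n/\log B)$ & Thm.~\ref{thm:main}\\
self & deterministic, $k\ge2$ & $\Theta(\log n+(n/\ell)^{1/k})$ & Thm.~\ref{thm:main}\\
self & deterministic symmetric, $c(c-1)\notin\mathbb Z$ & $\Theta(n^{1/k})$ & Thm.~\ref{thm:sym}\\
self & randomized symmetric & $\Theta(1)$ & Thm.~\ref{thm:rand}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Throughout, $c>1$ is fixed and
\[
\gamma=c-1,\qquad k=\lfloor c\gamma\rfloor+1,\qquad H_n=1+\tfrac12+\dots+\tfrac1n,\qquad x^+=\max(x,0).
\]
Thus $k=1$ exactly when $c<\varphi=(1+\sqrt5)/2$. \textbf{We always assume that $n$ is sufficiently large in terms of $c$, and that $B\ge n^5$.} Asymptotic notation refers to $n\to\infty$, uniformly in $B$, with constants depending only on $c$.

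\subsection{Pledging protocols and their group cost}

\begin{definition}[Multiagent Ski Rental \cite{IBB25}]
Agent $i\in[n]$ is \emph{active} on days $1,\dots,T_i$, for an unknown integer $T_i\ge1$. Every day each active agent pledges a nonnegative integer. Let $\tau$ be the first day on which the pledges total at least the integer price $B$, with $\tau=\infty$ if there is none. On days before $\tau$ the pledges are void and each active agent pays a rent of $1$. On day $\tau$ the pledges are paid in full. Nothing is paid later.
\end{definition}

We write $\cost$ for the total paid by all agents, $|T|=\sum_iT_i$, and $\OPT=\min(B,|T|)$. As in \cite{IBB25}, agents see neither departures nor the pledges of others. So a deterministic agent's pledge depends only on the day and on its predictions.

\begin{definition}
A \emph{protocol with self-predictions} is a list of functions $f_1,\dots,f_n$, which may depend on $n,B,c$. Agent $i$ receives an integer prediction $\hT_i\ge1$ of $T_i$ and, while active, pledges $f_i(t,\hT_i)$ on day $t$. The protocol is \emph{symmetric} if $f_1=\dots=f_n$. In a \emph{protocol with both predictions}, $f_i$ may also depend on agent $i$'s predictions of $(T_j)_{j\ne i}$. Different agents' predictions need not agree.

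A protocol is \emph{$c$-consistent} if $\cost\le c\cdot\OPT$ whenever all predictions are correct, and \emph{$r$-robust} if $\cost\le r\cdot\OPT$ always. We denote by $R^{\rm both}$, $R^{\rm self}$ and $R^{\rm sym}$ the infimum of the robustness of $c$-consistent protocols of each kind.
\end{definition}

Clearly $R^{\rm both}\le R^{\rm self}\le R^{\rm sym}$. Our others' predictor forecasts stopping times rather than pledges, since the pledges are what we are designing.

For real $t>0$ call agent $i$ active at time $t$ if $T_i\ge t$. Let $N(t)$ be the number of such agents, and let $\Rent(t)=\sum_i\min(T_i,t)=\int_0^tN$. The total rent paid is $\Rent(\tau-1)$.

\begin{observation}\label{obs}
If $tN(t)\le A$ on $(s,s']$ then $\Rent(s')-\Rent(s)\le\int_0^\infty\min(n,\lfloor A/t\rfloor)\,dt=AH_n$. In particular, suppose every pledge on day $t$ is at least $\gamma t-1$. Then $tN(t)\le(B+n)/\gamma$ on $(0,\tau-1]$, and the total rent is at most $(B+n)H_n/\gamma$.
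\end{observation}

\section{Baseline Case: Group Cost with Self and Others' Predictions}\label{sec:both}

With both predictors it suffices to pledge in proportion to the elapsed time, at a high rate if the predicted value of $|T|$ is at least $B$ and at a low rate otherwise. This is the group analogue of the two-threshold rule of \cite{PSK}. It uses one bit of the forecast.

\begin{theorem}\label{thm:both}
$R^{\rm both}=(1+o(1))\ln n/(c-1)$.
\end{theorem}

For a protocol that ignores predictions, consistency and robustness coincide. So no such protocol has constant consistency.

\section{Group Cost with Self-Predictions Only}\label{sec:self}

The price enters the answer through the following parameter.

\begin{definition}\label{def:ell}
Let $\ell=\ell(n,B)$ be the largest integer in $[n]$ with $\binom{n+\ell-1}{\ell}\le B^{1/4}$. The left side counts the ways of distributing $\ell$ identical tokens among the agents.
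\end{definition}

\begin{theorem}\label{thm:main}
For every fixed $c>1$,
\[
R^{\rm self}=\begin{cases}
\Theta\big(\log n+n/\log B\big)&\text{if }c<\varphi,\\[2pt]
\Theta\big(\log n+(n/\ell)^{1/k}\big)&\text{if }c\ge\varphi.
\end{cases}
\]
\end{theorem}

\begin{example}
Let $B=n^d$ for a fixed $d\ge5$, so that $\ell=\Theta(1)$. Then $R^{\rm self}$ is of order $n/\log n$ for $1<c<\varphi$, of order $n^{1/2}$ for $\varphi\le c<2$, of order $n^{1/3}$ for $2\le c<(1+\sqrt{13})/2$, and so on. If $B=\lceil2^{n^\alpha}\rceil$ with $0<\alpha<1$, then $\ell=\Theta(n^\alpha/\log n)$ and $R^{\rm self}=n^{(1-\alpha)/k+o(1)}$. If $B\ge256^n$, then $\ell=n$ and $R^{\rm self}=\Theta(R^{\rm both})$.
\end{example}

Theorem~\ref{thm:main} follows by combining Theorem~\ref{thm:both} with Theorems~\ref{thm:lower}, \ref{thm:comm} and~\ref{thm:token} below.

\subsection{What Self-Predictions Cannot Achieve}

A \emph{coalition} is a set $S$ of agents together with predictions $(\hT_i)_{i\in S}$. It \emph{funds day $t$} if $\sum_{i\in S}f_i(t,\hT_i)\ge B$.

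\begin{lemma}\label{lem:coal}
Suppose a coalition funds day $t$ in a $c$-consistent, $r$-robust protocol. Then (a).~$|S|\,t+n\ge B/r$, and (b).~if $\hT_i\ge t$ for all $i\in S$, then $\sum_{i\in S}\hT_i+n\ge B/c$.
\end{lemma}

This explains the steps. By (b), a crowd whose active times add up to slightly less than $B/c$ cannot buy on its own. A much smaller crowd that expects to stay much longer could supply the missing money. But its expectation may be wrong, and (a) limits what it can pledge early. Now take $k$ crowds of total demand about $B/c$ each, whose sizes decrease by factors well above $r$, followed by a last small crowd that costs $B$. The group pays about $(1+k/c)B$, which exceeds $cB$ because $k>c(c-1)$.

The difficulty is that the protocol can treat every agent and every day differently, so it might reserve a day for this very instance. We assign agents to crowds at random, and show that $B$ days are too few to cover the possible assignments.

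\begin{theorem}\label{thm:lower}
Let $\kappa=\ln B$ if $k=1$ and $\kappa=\ell$ if $k\ge2$. Then $R^{\rm self}=\Omega((n/\kappa)^{1/k})$. Moreover $R^{\rm sym}=\Omega(n^{1/k})$.
\end{theorem}

Each day evaluates one linear threshold, while Lemma~\ref{lem:coal} demands the conjunction of two. Intersections of two halfspaces are known to be hard in other models \cite{Sherstov}. Our proof does not use those results.

\subsection{Consistency Below the Golden Ratio}

Both of our protocols cycle through a list of tests, one per day. Using the clock in place of messages is an old idea in synchronous distributed computing \cite{FL}.

The first protocol runs two checks at once. Large pledges check that a designated committee is still active, which certifies that the group has already paid enough rent. Small pledges check that the predicted demand reaches $B$. The committees come from the standard partition construction of Tur\'an systems (see \cite{Sid}).

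\begin{algorithm}[ht]
\caption{Pledging by committees.}\label{alg:comm}
\textbf{Committees.} For each $m\in[n]$ let $q_m=\min\big(m,\big\lfloor\frac{\ln B}{4\ln(3en/m)}\big\rfloor\big)$, and split $[n]$ as evenly as possible into $\lfloor m/q_m\rfloor$ blocks. Every $q_m$-element subset of a block is a committee. Let $W=n^2$ and $a=\frac2\gamma\sum_{m=1}^n1/q_m$.

\textbf{Pledges.} The days cycle through the committees. On a day $t$ assigned to committee $Q$:
\begin{itemize}[nosep]
\item[-] if $|Q|\,t<B/a$, nobody pledges;
\item[-] otherwise agent $i$ pledges $w_i(t)=\min(W,\lfloor W\max(\hT_i,t)/B\rfloor)$. If $i\in Q$, it adds its share in a fixed split of $B-W$ into $|Q|$ integers that differ by at most one.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:comm}
For every $c>1$, Algorithm~\ref{alg:comm} is $c$-consistent and $O(\log n+n/\log B)$-robust.
\end{theorem}

\subsection{Consistency From the Golden Ratio On}

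In the second protocol an agent pledges the smaller of a \emph{budget}, which protects consistency, and an \emph{allowance}, which protects robustness. The budget is
\[
u_i(t)=\gamma t+c\,(\hT_i-t)^+ .
\]
It equals $c\hT_i-t$ for $t\le\hT_i$. So an agent with a correct prediction never spends more than $cT_i$ in total. The allowance grows linearly with time. It is supplemented by $\ell$ tokens, together worth a little less than $B$, which are distributed in every possible way in turn.

\begin{algorithm}[ht]
\caption{Pledging with budgets and tokens.}\label{alg:token}
\textbf{Parameters.} Let $\eps=\min(1,\gamma)/100$, $K=4/\eps^2$, $\rho=K(n/\ell)^{1/k}$, $a=c\rho$, $\theta=\eps\gamma/H_n$, and
\[
(a_1,\eta_1)=\big(a,\,(1-\eps)B/\ell\big),\qquad(a_2,\eta_2)=\big(\gamma,\,(1-\theta)B/\ell\big).
\]
\textbf{Tests.} A test is a pair $(j,z)$ with $j\in\{1,2\}$, $z\in\mathbb Z_{\ge0}^n$ and $\sum_iz_i=\ell$.

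\textbf{Pledges.} The days cycle through the tests. On a day $t$ assigned to $(j,z)$, agent $i$ pledges
\[
\big\lfloor\min\big(u_i(t),\ a_jt+\eta_jz_i\big)\big\rfloor .
\]
\end{algorithm}

\begin{theorem}\label{thm:token}
For every $c\ge\varphi$, Algorithm~\ref{alg:token} is $c$-consistent and $O(\log n+(n/\ell)^{1/k})$-robust.
\end{theorem}

\section{Group Cost with Self-Predictions and Identical Programs}\label{sec:sym}

The case in which all agents run the same program is suggested for further study in \cite{IBB25}, following \cite{EN}. Such agents can use neither committees nor tokens, and a large price no longer helps them.

\begin{theorem}\label{thm:sym}
If $c(c-1)$ is not an integer then $R^{\rm sym}=\Theta(n^{1/k})$, however large $B$ is.
\end{theorem}

Randomization changes the answer. An agent can appoint itself as a one-member committee by a memoryless coin toss, in the style of \cite{RS}.

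\begin{theorem}\label{thm:rand}
There is a symmetric protocol with self-predictions and private coins that is $c$-consistent and $O(1)$-robust in expectation, for inputs chosen independently of the coins.
\end{theorem}

\section{Limitations of our results}\label{sec:lim}

Our protocols are cooperative, and we do not claim that they are equilibria. The lower bounds hold for every deterministic strategy profile, so they do apply to equilibria. They also hold if excess pledges are refunded.

We treat $c$ as fixed, and have not optimized the constants or the assumption $B\ge n^5$. For symmetric protocols with $c(c-1)$ an integer our bounds do not match. They are $\Omega(n^{1/k})$ and, by decreasing $c$ slightly, $O(n^{1/(k-1)})$.

\section{Conclusions and Further Directions}\label{sec:conc}

For a deterministic group, self-predictions are enough for any constant consistency above $1$. Unless the price is close to exponential in $n$, they achieve it with far worse robustness than one bit of prediction about the whole group does.

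Three questions seem natural. What is the tradeoff when $c$ varies with $n$? How does the cost degrade when a small fraction of the self-predictions is wrong? And how much feedback after a failed day, short of the exact total pledged, closes the polynomial gap?

\appendix
\section{Supplemental Material. Proofs}

\subsection{Proof of Theorem~\ref{thm:both}}

\textbf{Upper bound.} Let $a=\lceil H_n/\gamma\rceil+1\ge c$. On day $t$ an agent pledges $at$ if its predicted value of $|T|$ is at least $B$, and $\lfloor\gamma t\rfloor$ otherwise. The total pledge grows by at most $na$ per day, so a purchase costs at most $B+na$.

Suppose the predictions are correct. If $|T|<B$, agent $i$ pays at most $T_i+\gamma T_i=cT_i$. Otherwise $tN(t)<B/a$ for $t\le\tau-1$, and Observation~\ref{obs} gives
\[
\cost\le BH_n/a+B+na\le cB-\gamma B/a+na\le cB .
\]
Now let the predictions be arbitrary. A purchase implies $|T|\ge\tau N(\tau)\ge B/a$. So the ratio is at most $1+a(1+na/B)$ when $|T|\le B$. When $|T|>B$ it is at most $(1+n/B)H_n/\gamma+2$, by Observation~\ref{obs}.

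\textbf{Lower bound.} Consider a $c$-consistent, $r$-robust protocol. We may assume $r\le n$. Let $A=B/r-n-1$, $T_1=B$, and $T_i=\lfloor A/i\rfloor$ for $i\ge2$, with correct predictions.

Suppose $\tau\le T_2$. Then $\tau N(\tau)\le A$. Keep all predictions, but let the agents active on day $\tau$ have active time $\tau$ and the others active time $1$. The license is still bought, while $\OPT\le A+n<B/r$. This contradicts robustness.

So agents $2,\dots,n$ rent throughout, and agent $1$ spends at least $B$. Hence $cB\ge B+A(H_n-1)-n$, which gives $r\ge(1-o(1))H_n/\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:coal}}

Give every agent outside $S$ active time and prediction $1$. For (a) let $T_i=t$ on $S$. For (b) let $T_i=\hT_i$ on $S$, so that all predictions are correct. In both instances all of $S$ is active on day $t$, so $\tau\le t$ and $\cost\ge B$. The optimum is at most $|S|t+n$ in the first instance and at most $\sum_{i\in S}\hT_i+n$ in the second. \qed

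\subsection{Proof of Theorem~\ref{thm:lower}}

We prove both statements together, setting $\kappa=1$ for symmetric protocols. Fix a $c$-consistent, $r$-robust protocol. Since $k>c\gamma$, we can choose $\eps\in(0,1/4)$ such that $\mu=(1-4\eps)/c$ satisfies $k(1-\eps)\mu>\gamma$. Define the constants
\[
\beta=\frac\eps k,\qquad p=\frac\beta{e^2},\qquad\delta=\frac{\eps}{c(k+3)},\qquad K=\max\Big(\frac{2(k+1)}{\eps^2},\frac{21k}{\beta\delta}\Big),
\]
and let $\rho=(pn/(K\kappa))^{1/k}$. We show that $r=\Omega(\rho)$.

As $r\ge1$, we may assume that $n/\kappa$ exceeds any given constant. In particular we assume $\rho\ge\max(2,(n/\kappa)^{1/(2k)})$. As $\rho\le n$, we may also assume $r\le n$. Lemma~\ref{lem:coal}(a) then rules out $\tau=1$.

\textbf{Step 1: a random instance.} For $0\le h\le k$ let $s_h=K\kappa\rho^h$ and $p_h=s_h/n=p\rho^{h-k}$. Let
\[
x_0=\lceil2B/s_0\rceil,\qquad x_h=\lfloor\mu B/s_h\rfloor\quad(1\le h\le k),
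\]
so that $x_0\ge x_1\ge\dots\ge x_k\ge2$. Independently, each agent gets \emph{type} $h$, meaning $T_i=\hT_i=x_h$, with probability $p_h$. With the remaining probability it gets $T_i=\hT_i=1$.

Let $\mathcal G$ be the event that, for every $h$, the number of agents of type $h$ lies in $[(1-\eps)s_h,(1+\eps)s_h]$. By Chebyshev's inequality, $\Pr[\mathcal G]\ge1-(k+1)/(\eps^2s_0)\ge1/2$.

Suppose $\mathcal G$ holds and $\tau>x_1$. Then types $1,\dots,k$ rent throughout. The agents of type $0$ spend at least $B$, whether they buy or rent throughout. So $\cost\ge k(1-\eps)\mu B-n+B>cB$, contradicting consistency.

Thus $\mathcal G$ implies $2\le\tau\le x_1\le B$. Fix a day $t\in[2,x_1]$ for which $\mathcal E=\mathcal G\cap\{\tau=t\}$ has probability at least $1/(2B)$. Let $j\ge1$ be the largest index with $x_j\ge t$. The agents active on day $t$ are those of types $0,\dots,j$. For $h\le j$ put $\pi_{ih}=\Pr[i\text{ has type }h\mid\mathcal E]$. Then
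\begin{equation}\label{eq:pi}
\sum_h\pi_{ih}\le1,\qquad\sum_i\pi_{ih}\le(1+\eps)s_h,\qquad\sum_{i,h}\pi_{ih}f_i(t,x_h)\ge B .
\end{equation}

\textbf{Step 2: the event $\mathcal E$ singles out few agents.} Let $P_h=\{i:\pi_{ih}>\beta\}$.

\begin{claim}\label{cl:heavy}
$|P_h|+1\le\delta\,s_{\max(h-1,0)}$ for all $h\le j$.
\end{claim}
\begin{proof}
For a symmetric protocol $\mathcal E$ is invariant under permutations of the agents. So $\pi_{ih}\le(1+\eps)p_h<\beta$ and $P_h$ is empty, which suffices.

In general, let $X$ count the members of $P_h$ that have type $h$, and let $\lambda=\ln(\beta/p_h)=2+(k-h)\ln\rho$. Jensen's inequality and independence give
\[
e^{\lambda\beta|P_h|}\le\E[e^{\lambda X}\mid\mathcal E]\le2B\,\E[e^{\lambda X}]\le2B\exp(|P_h|\,p_he^\lambda)=2B\,e^{\beta|P_h|}.
\]
Hence
\[
|P_h|\le\frac{\ln(2B)}{\beta\,(1+(k-h)\ln\rho)} .
\]
For $k=1$ this is at most $2\kappa/\beta$.

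For $k\ge2$ we have $\ell=\kappa<n$, so the maximality of $\ell$ gives $B^{1/4}<\binom{n+\ell}{\ell+1}\le(2en/\ell)^{2\ell}$. Since $n/\ell$ is large, $\ln(2B)\le10\ell\ln(n/\ell)\le20k\kappa\ln\rho$. So $|P_h|\le20k\kappa/\beta$ for $h<k$. Also $|P_k|\le20k\kappa\rho/\beta$, while $s_{k-1}\ge K\kappa\rho$.

In every case the claim follows from $\delta K\ge21k/\beta$.
\end{proof}

\textbf{Step 3: splitting $\pi$.} For each agent $i$ choose disjoint sets $I_{i0},\dots,I_{ij}\subseteq[0,1]$ of measures $\pi_{i0},\dots,\pi_{ij}$, as follows.
\begin{itemize}[leftmargin=*,nosep]
\item[-] The sets with $h<j$ and $i\notin P_h$ are placed in $[0,\eps]$. They fit, since $j\beta\le\eps$.
\item[-] If $i\notin P_j$, then $I_{ij}$ is placed in $(\eps,1]$. It fits, since $\beta\le1-\eps$.
\item[-] The other sets are placed in the remaining space.
\end{itemize}
Let $y'_{ih}=|I_{ih}\cap[0,\eps]|/\eps$ and $y''_{ih}=|I_{ih}\cap(\eps,1]|/(1-\eps)$. Then $\pi=\eps y'+(1-\eps)y''$, and both matrices have row sums at most $1$. Their column sums have the following upper bounds:
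\[
\begin{array}{c|cc}
 & h<j & h=j\\ \hline
y' & (1+\eps)s_h/\eps & |P_j|\\
y'' & |P_h| & (1+\eps)s_j/(1-\eps)
\end{array}
\]
By \eqref{eq:pi}, some $y\in\{y',y''\}$ has $\sum_{i,h}y_{ih}f_i(t,x_h)\ge B$.

The nonnegative matrices whose row and column sums obey given integer upper bounds form an integral polytope \cite[Ch.~19]{Sch}. So, after rounding the column bounds up, we may take $y$ to be a $0/1$ matrix. It then describes a coalition $S$, with predictions in $\{x_0,\dots,x_j\}$, that funds day $t$.

\textbf{Step 4: applying Lemma~\ref{lem:coal}.} Suppose the coalition comes from $y''$. We have $s_0x_0\le3B$ and $s_hx_h\le\mu B$ for $h\ge1$. By Claim~\ref{cl:heavy},
\[
\sum_{i\in S}\hT_i\le\frac{1+\eps}{1-\eps}\,s_jx_j+\sum_{h\le j}(|P_h|+1)x_h\le\frac{(1-2\eps)B}{c}+\delta(k+3)B=\frac{(1-\eps)B}{c}.
\]
This contradicts Lemma~\ref{lem:coal}(b). So the coalition comes from $y'$, and
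\[
|S|\le\sum_{h<j}2s_h/\eps+\delta s_{j-1}\le5s_{j-1}/\eps .
\]
Since $t\le x_j\le B/s_j$, Lemma~\ref{lem:coal}(a) gives $B/r\le5B/(\eps\rho)+n\le6B/(\eps\rho)$. Thus $r\ge\eps\rho/6$. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}

\textbf{The committees.} Since $B\ge n^5$, every $q_m$ is at least $1$. The blocks for $m$ have at most $3nq_m/m$ elements, so each contains at most $(3en/m)^{q_m}\le B^{1/4}$ subsets of size $q_m$. The number $D$ of committees is therefore at most $n^2B^{1/4}$, and $nD=o(B)$.

By the pigeonhole principle, any $m$ agents include a committee of size $q_m$. Also $1/q_m\le1/m+8\ln(3en/m)/\ln B$ and $\sum_m\ln(3en/m)\le4n$. So $a=O(\log n+n/\log B)$.

\textbf{When the license is bought.} Call day $t$ \emph{open} if $\sum_{i:T_i\ge t}w_i(t)\ge W$, and let $M(t)=\sum_{i:T_i\ge t}\max(\hT_i,t)$. An open day has $M(t)\ge B$, and every day with $M(t)\ge(1+1/n)B$ is open.

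Every committee share exceeds $n^3\ge\sum_iw_i(t)$. So the pledges on a day $t$ assigned to $Q$ reach $B$ exactly when $|Q|t\ge B/a$, all of $Q$ is active, and $t$ is open. The payment is then at most $B+n^3$. Since each committee has a turn in any $D$ consecutive days, we obtain:
\begin{equation}\label{eq:comm}
\text{if $x<\tau$ is a day, $N(x)\ge m$, and all days in $(x-D,x]$ are open, then }x<\frac B{aq_m}+D.
\end{equation}
Summed over $m\in[n]$, these bounds total $\gamma B/2+nD$.

\textbf{Robustness.} Let $x$ be the $m$-th largest rent paid by an agent. If $x\ge2B/m+D$, then every day $t\in(x-D,x]$ has $M(t)\ge mt\ge2B$ and is open, so \eqref{eq:comm} applies. The total rent is therefore at most $2BH_n+\gamma B/2+nD$. It is also at most $|T|$, so it is $O(\log n)\cdot\OPT$. A purchase costs at most $2B$ and implies $|T|\ge|Q|\tau\ge B/a$. The ratio is $O(\log n+a)$.

\textbf{Consistency.} With correct predictions $w_i(t)$ is constant while $i$ is active, so the open days form an initial segment. If $|T|<B$ no day is open and $\cost=\OPT$.

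Otherwise let $\sigma$ be the last open day before $\tau$, or $0$ if there is none. Applying \eqref{eq:comm} to the $m$-th largest of the numbers $\min(T_i,\sigma)$ gives $\Rent(\sigma)\le\gamma B/2+nD$. If $\tau<\infty$, then $\sigma=\tau-1$ and the remaining cost is at most $B+n^3$. If $\tau=\infty$, the remaining cost is at most $M(\sigma+1)<(1+1/n)B$. In both cases $\cost\le(1+\gamma/2+o(1))B\le cB$. \qed

\subsection{Proof of Theorem~\ref{thm:token}}

Let $D\le2B^{1/4}$ be the number of tests, $\Delta=n(aD+1)$ and $B'=B+\Delta$. Since $k\ge2$ we have $a=O(\sqrt n)$, and so $\Delta\le B/n^2$. For real $t>0$ define
\[
F_{j,z}(t)=\sum_{i:T_i\ge t}\min\big(u_i(t),a_jt+\eta_jz_i\big).
\]
The first lemma lets us argue as if all tests were run at all times.

\begin{lemma}\label{lem:probe}
For arbitrary predictions, $F_{j,z}(t)<B'$ whenever $0<t\le\tau$, $j\in\{1,2\}$, $z\in\mathbb Z_{\ge0}^n$ and $\sum_iz_i\le\ell$.
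\end{lemma}
\begin{proof}
By monotonicity in $z$ we may assume $\sum_iz_i=\ell$. If $t\le D$ then $F_{j,z}(t)\le naD+\ell\eta_j<B'$. Otherwise the test $(j,z)$ was run on a day $t'\in[t-D,t)$. It failed, so $F_{j,z}(t')<B+n$. Agents active at $t$ were active at $t'$, and each term grows at rate at most $a$.
\end{proof}

\textbf{Robustness.} Every pledge on day $t$ is at least $\gamma t-1$. By Observation~\ref{obs} the rent is at most $\min(|T|,O(B\log n))=O(\log n)\cdot\OPT$. A purchase costs less than $B'\le2B$, by Lemma~\ref{lem:probe}. It requires $B\le a_j\tau N(\tau)+\ell\eta_j$ for some $j$, and hence $\OPT\ge\eps B/\max(a,H_n)$. The ratio is $O(a+\log n)$.

\textbf{Consistency.} From now on the predictions are correct. Agent $i$ pays at most $cT_i$, which settles the case $|T|\le B$. It remains to show that $\cost\le cB$. Define
\[
U(t)=\sum_{i:T_i\ge t}(cT_i-t),\qquad V(t)=F_{1,0}(t)=\sum_{i:T_i\ge t}\min(cT_i-t,\,at).
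\]
The total budget $U$ is nonincreasing and left-continuous. The function
\begin{equation}\label{eq:pot}
\Rent(t)+U(t)=\sum_{i:T_i<t}T_i+c\sum_{i:T_i\ge t}T_i
\end{equation}
is also nonincreasing, and it is an upper bound on $\cost$ for every $t\le\tau$.

Let $\sigma$ be the largest $t\in(0,\tau]$ with $U(t)\ge B'$, or $0$ if there is none. Then $\cost\le\Rent(\sigma)+B'$. For $\sigma=\tau$ this follows from Lemma~\ref{lem:probe}, and for $\sigma<\tau$ by letting $t$ decrease to $\sigma$ in \eqref{eq:pot}. So it suffices to prove
\begin{equation}\label{eq:goal}
\Rent(\sigma)\le\gamma B-\Delta .
\end{equation}
We may assume $\sigma>0$. The next lemma bounds the rent using only $k-1$ values of $V$. It is the source of the exponent $1/k$.

\begin{lemma}\label{lem:window}
For every $s>0$, $\displaystyle\Rent(s)\le\frac1c\sum_{h=1}^{k-1}V(s\rho^{-h})+ns\rho^{1-k}$.
\end{lemma}
\begin{proof}
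Let $t_h=s\rho^{-h}$, so that $at_h=ct_{h-1}$. Let $v_h(x)$ be the contribution to $V(t_h)$ of an agent with active time $x$. It is enough to show, for real $x>0$, that
\[
c\min(x,s)\le\sum_{h=1}^{k-1}v_h(x)+ct_{k-1}.
\]
Each $v_h$ is nonnegative and nondecreasing, so we may assume $t_{k-1}<x\le s$. Choose $m\in[1,k-1]$ with $t_m<x\le t_{m-1}$. Then $v_m(x)=cx-t_m$. For $h>m$ we have $v_h(x)=\min(cx-t_h,ct_{h-1})\ge t_{h-1}-t_h$. The sum telescopes to at least $cx-t_{k-1}$.
\end{proof}

\textbf{Early times.} Let $t^*=B/(\eps a\ell)$, $s=\min(\sigma,t^*)$ and $g=\eps a\ell s/2\le B/2$.

\begin{claim}\label{cl:gain}
$V(t)\le B'-g$ for $0<t\le s/2$.
\end{claim}
\begin{proof}
Put $d_i=\lceil(u_i(s)-as)^+/\eta_1\rceil$ for agents active at $s$, and $d_i=0$ for the others. If $\sum_id_i\le\ell$ then $F_{1,d}(s)=U(s)\ge B'$, contrary to Lemma~\ref{lem:probe}. So there is an integer vector $0\le z\le d$ with $\sum_iz_i=\ell$. Whenever $z_i\ge1$,
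\[
u_i(t)\ge u_i(s)>as+(z_i-1)\eta_1\ge at+z_i\min(\eta_1,as/2).
\]
Therefore $B'>F_{1,z}(t)\ge V(t)+\ell\min(\eta_1,as/2)\ge V(t)+g$.
\end{proof}

We have $\rho\ge2$ and $(k-1)/c\le\gamma$. Also $ns\rho^{1-k}=s\rho\ell/K^k\le sa\ell/K\le\gamma g/2$. Lemma~\ref{lem:window} and Claim~\ref{cl:gain} now give
\begin{equation}\label{eq:early}
\Rent(s)\le\gamma B'-\gamma g/2 .
\end{equation}

Suppose $\sigma\le t^*$, so that $s=\sigma$. If $n\sigma\le\gamma B/2$ then \eqref{eq:goal} is immediate. Otherwise $g\ge\eps\gamma B/(4n)$. Then $\gamma g/2\ge c\Delta$, and \eqref{eq:early} implies \eqref{eq:goal}.

\textbf{Late times.} Suppose now that $\sigma>t^*$. Then $g=B/2$, and \eqref{eq:early} says that $\Rent(t^*)\le\gamma B'-\gamma B/4$. We show that little rent accrues between $t^*$ and $\sigma$.

\begin{claim}\label{cl:late}
If $t^*\le t\le\sigma$ and $U(t)\ge(1+4\eps)B$, then $tN(t)\le2\eps B/H_n$.
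\end{claim}
\begin{proof}
Write $U=U(t)$ and $V=V(t)$, so $V<2B$. The excesses $e_i=(u_i(t)-at)^+$ of the active agents sum to $U-V$. At most $V/(at)\le\eps\ell V/B$ of them are positive. Since $\eta_j\le B/\ell$, for both values of $j$,
\[
\eta_j\sum_i\lfloor e_i/\eta_j\rfloor\ge Y:=U-(1+\eps)V .
\]
Hand out as many tokens as possible, up to $\ell$, subject to $z_i\le\lfloor e_i/\eta_j\rfloor$. As $a_j\le a$, every token raises a term of $F$ by its full value. By Lemma~\ref{lem:probe},
\begin{equation}\label{eq:late}
F_{j,0}(t)+\min(\ell\eta_j,Y)<B'.
\end{equation}
Take $j=1$. Since $V+Y\ge(1+2\eps)B\ge B'$, inequality \eqref{eq:late} forces $V<B'-\ell\eta_1\le2\eps B$. Hence $Y\ge B$.

Now take $j=2$. Since $u_i(t)\ge\gamma t$, we have $F_{2,0}(t)=\gamma tN(t)$. So \eqref{eq:late} gives $\gamma tN(t)<\theta B+\Delta\le2\theta B$.
\end{proof}

Let $\sigma'$ be the largest $t\in[t^*,\sigma]$ with $U(t)\ge(1+4\eps)B$, or $t^*$ if there is none. Claim~\ref{cl:late} and Observation~\ref{obs} give $\Rent(\sigma')-\Rent(t^*)\le2\eps B$. For $t\in(\sigma',\sigma]$, the monotonicity of \eqref{eq:pot} gives $\Rent(\sigma)-\Rent(t)\le U(t)-U(\sigma)\le4\eps B$. Altogether,
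\[
\Rent(\sigma)\le\gamma B'-\gamma B/4+6\eps B\le\gamma B-\Delta ,
\]
which is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

The lower bound is part of Theorem~\ref{thm:lower}.

Since $c\gamma$ is not an integer, $k-1<c\gamma$. Choose a constant $K\ge2$ with $k-1+K^{-k}<c\gamma$. Let $\rho=Kn^{1/k}$ and $a=c\rho$, and let every agent pledge $\lfloor\min(u_i(t),at)\rfloor$.

This is Algorithm~\ref{alg:token} with a single test and no tokens, so $D=1$ and $\Delta=O(n^2)=o(B)$. The proofs above apply unchanged to give $V(t)<B'$ for $t\le\tau$, robustness $O(a+\log n)$, Lemma~\ref{lem:window}, and the reduction of consistency to \eqref{eq:goal}.

If $\sigma>0$ then $U(\sigma)\ge B'>V(\sigma)$. So some active agent has $u_i(\sigma)>a\sigma$, and therefore $a\sigma\le V(\sigma)<B'$. Lemma~\ref{lem:window} gives $\Rent(\sigma)\le(k-1+K^{-k})B'/c\le\gamma B-\Delta$. \qed

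\subsection{Proof of Theorem~\ref{thm:rand}}

Let $W=n^2$, $w_i=\min(W,\lfloor W\hT_i/B\rfloor)$ and $p=2/(\gamma B)$. On each day $t$, every active agent $i$ pledges $w_i$ and independently \emph{volunteers} with probability $p$. A volunteer adds $B-W$ to its pledge if $t\le\hT_i$, and adds $B$ otherwise.

Call day $t$ open if $\sum_{i:T_i\ge t}w_i\ge W$. The open days form an initial segment. Call a pair $(i,t)$ with $t\le T_i$ \emph{decisive} if $t$ is open or $t>\hT_i$. The pledges reach $B$ exactly when a decisive pair volunteers or two agents volunteer on the same day.

The expected number of decisive pairs with $t\le\tau$ is at most $1/p+n=\gamma B/2+n$. Every other pair has $t\le\hT_i$ and belongs to an agent active on the first day that is not open. The predictions of these agents sum to less than $(1+1/n)B$, which therefore bounds the number of such pairs. So the number $X$ of all pairs with $t\le\tau$ satisfies $\E X\le\min(|T|,O(B))=O(\OPT)$.

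The rent is at most $X$, and a purchase costs at most $2B$ per volunteer. The event $\{t\le\tau\}$ is independent of the coins of day $t$. So the expected payment for the license is at most $2Bp\,\E X=O(\OPT)$, which proves robustness. In the same way, purchases with two or more volunteers contribute at most $2Bnp^2\,\E X=o(\OPT)$ to the expected payment.

Now let the predictions be correct. If $|T|<B$, no pair is decisive and the expected cost is at most $(1+o(1))\OPT$. Suppose $|T|\ge B$. If a single volunteer buys, then all days up to $\tau$ are open, so all rent comes from decisive pairs, and the payment is at most $B+n^3$. In every other run the remaining pairs cost less than $(1+1/n)B$. The expected cost is thus at most $(1+\gamma/2+o(1))B\le cB$. \qed

\end{document}
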